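# Minimax Limits of Evaluating Subpopulation Performance Under Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mittal, Namkoong, and Xia evaluate a prediction model by a tail average of its conditional risk, and extend this criterion to all law-invariant coherent risk measures. With $d$ equally likely groups and $n$ observations, their guarantee for the tail average is of order $\sqrt{d/n}$, the rate for learning the conditional risk itself. We determine how far this can be improved when both the estimator and the risk measure are ours to choose. No coherent measure other than the mean can be estimated faster than $\sqrt{d/(n\log^3 d)}$. We construct coherent measures, arbitrarily close to the tail average, that attain this rate. They charge order $1/\log^2(1/u)$ for a unit loss on a subpopulation of mass $u$, and this is a sharp threshold: every measure other than the mean that charges $o(1/\log^2(1/u))$ has the slower minimax rate $\sqrt{d/(n\log d)}$. This includes all those finite on some $L^p$, $p<\infty$. One estimator attains all of these rates.

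## 1 Introduction

A model with good average performance may fail on groups defined by intersections of several attributes. There are many such groups, and an auditor sees few examples from each. It is natural to hope that a one-number summary of robustness needs far less data than learning the performance of every group.

Formally, let $\ell\in[0,1]$ be the loss of a fixed model, $Z$ the attributes, and $\mu(Z)=\mathbb E[\ell\mid Z]$ the conditional risk. Li et al. [12] study the largest mean loss over subpopulations of mass at least $\alpha$. This equals $\mathsf W_\alpha(\mu(Z))$, where

$$\mathsf W_\alpha(U)=\inf_{\eta\in\mathbb R}\big\{\eta+\alpha^{-1}\mathbb E(U-\eta)_+\big\}.\tag{1}$$

When $Z$ takes $d$ values and $\mu$ is unrestricted, their Theorem 2 bounds the estimation error by $O(\alpha^{-1}\sqrt{d/n})$. In their Section 7 they propose the larger family

$$\rho(U)=\sup_{\lambda\in\Lambda}\int_{(0,1]}\mathsf W_\alpha(U)\,d\lambda(\alpha),\tag{2}$$

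where $\Lambda$ is any nonempty set of probability measures on $(0,1]$. Averaging over $\alpha$ smooths the hinge in (1), and smooth functionals are often much easier to estimate. We ask how easy a member of this family can be.

The answer is governed by $\varphi(u)=\rho(\mathbf 1_A)$, where $\mathbb P(A)=u$. This is the charge for a unit loss on a subpopulation of mass $u$. For equally likely groups we prove the following.

| Risk measure | Order of minimax error, divided by $\sqrt{d/n}$ |
|---|---|
| Every $\rho\ne\mathbb E$ | at least $(\log d)^{-3/2}$ |
| Every $\rho\neq\mathbb E$ with $\varphi(u)=o(\log^{-2}(1/u))$ | $(\log d)^{-1/2}$ |
| The easiest $\rho$ with $\varphi(u)\asymp\log^{-\beta}(e/u)$, $0<\beta\le2$ | $(\log d)^{1/2-\beta}$ |
| $\mathsf W_\alpha$, uniformly in $1/d\le\alpha\le1/2$ | $\log(1/\alpha)\,(\log d)^{-1/2}$ |

Thus reducing the sensitivity to rare groups helps until $\beta=2$, where the universal lower bound is attained. Any further reduction makes the error *larger* by a factor of $\log d$.

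**Related work.** Lower bounds based on priors with matching moments go back to Lepski et al. [11] and Cai and Low [4], who found logarithmic gains for estimating $L^1$ norms. Since $\mathsf W_{1/2}$ is the mean plus the absolute deviation about the median, its rate is what their work suggests. Norms of even order admit polynomial gains [5, 11], which our results rule out for coherent measures other than the mean.

The closest work is that of Vinayak et al. [16], building on Tian et al. [15]. From $n/d$ tosses of each of $d$ coins, they estimate the law of the biases in Wasserstein-1 distance at the optimal rate $\sqrt{d/(n\log d)}$, when $\log d\lesssim n/d\lesssim d^{2/9-\epsilon}$. In their model this gives the upper bound $\alpha^{-1}\sqrt{d/(n\log d)}$ for $\mathsf W_\alpha$. It gives no lower bound for a prescribed risk measure, and our examples are estimable strictly faster than the law. Our Lemma 2 is a variant of their testing bound. The idea of plugging one feasible point into many functionals comes from Han et al. [6].

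Monteiro Paes et al. [13] show that *testing* whether a tail-average disparity is zero takes order $\sqrt d$ samples at fixed accuracy. Bartl and Tangpi [2] estimate general risk measures of a directly observed variable. To our knowledge, the lower bounds over all coherent measures, the threshold, and the measures attaining it are new.

## 2 Methodology

We observe $n$ i.i.d. pairs $(Z_i,\ell_i)$. The attribute $Z$ is uniform on $[d]$, and the conditional laws of $\ell\in[0,1]$ are arbitrary. Write $\rho(\mu)$ for $\rho(\mu(Z))$. The *minimax error* $\mathfrak M_{n,d}(\rho)$ is the infimum of those $\epsilon$ for which some estimator, possibly randomized, satisfies $\mathbb P(|\widehat\rho-\rho(\mu)|>\epsilon)\le1/4$ under every such distribution.

**Assumption 1.** $d\log d\le n\le\exp(d^{1/8})$.

Our lower bounds use only the first inequality. Throughout, we write

$$L=\log d,\qquad h=\sqrt{dL/n}\le1,\qquad T=L/(2h).$$

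**Coherent measures.** A risk measure is coherent if it is convex, monotone, translation equivariant, and positively homogeneous. On bounded variables over a standard nonatomic space, the law-invariant coherent measures are exactly the functionals (2) [9, 10]. We call them *coherent measures*, and apply them to laws as well as to variables. From (2),

$$\varphi(u)=\sup_{\lambda\in\Lambda}\int\min\Big\{1,\frac u\alpha\Big\}d\lambda,\qquad \kappa:=2\varphi(\tfrac12)-1=\sup_{\lambda\in\Lambda}\int\min\Big\{1,\frac{1-\alpha}\alpha\Big\}d\lambda .$$

In particular, $\kappa>0$ unless $\rho=\mathbb E$. These two quantities control $\rho$ from both sides.

**Lemma 1.** *For integrable $U$,*

$$\underline\rho(U):=(1-\kappa)\mathbb EU+\kappa\mathsf W_{1/2}(U)\ \le\ \rho(U)\ \le\ \int_0^\infty\varphi(\mathbb P(U>x))\,dx.$$

*Proof.* The map $\alpha\mapsto\alpha(\mathsf W_\alpha(U)-\mathbb EU)$ is concave and vanishes at $0$ and $1$. It is therefore at least $\min\{\alpha,1-\alpha\}(\mathsf W_{1/2}(U)-\mathbb EU)$. Also, $\mathsf W_\alpha(U)\le\mathsf W_\alpha(U_+)=\int_0^\infty\min\{1,\mathbb P(U>x)/\alpha\}dx$. Substitute each bound into (2). ∎

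## 3 Estimation

We fit a conditional risk that is close to the group averages and also has the right characteristic function up to frequency $T$. Write $\chi_U(u)=\mathbb Ee^{\mathrm iuU}$.

**Algorithm 1.**

1. Set $m=n/(2d)$. Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $\min\{N,n\}$ observations.
2. Compute
$$\widehat\mu(z)=\frac1m\sum_{i:Z_i=z}\ell_i,\qquad\widehat\chi(u)=\frac1d\sum_{z=1}^d\ \prod_{i:Z_i=z}\Big(1+\frac{\mathrm iu\ell_i}m\Big).$$
3. Return the lexicographically first $\widetilde\mu\in[0,1]^d$ satisfying the following constraints, or $0$ if there is none:
$$\|\widetilde\mu-\widehat\mu\|_\infty\le5h,\quad\Big|\frac1d\sum_z(\widetilde\mu-\widehat\mu)(z)\Big|\le hd^{-1/4},\quad\int_{1/n}^T\frac{|\chi_{\widetilde\mu(Z)}(u)-\widehat\chi(u)|}{u^2}du\le hd^{-1/10}.\tag{3}$$

The output does not depend on $\rho$. Every upper bound below is attained by $\rho(\widetilde\mu)$, on a common event of probability $1-O(d^{-1/40})$.

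## 4 Convergence guarantees

All statements hold under Assumption 1 for $d\ge d_0$. The threshold $d_0$ and the constants in $\asymp$ may depend on $\rho$, but on nothing else.

### 4.1 A lower bound for every coherent measure

Our first result limits what any choice of $\Lambda$ can achieve. We prove it in Appendix A.2.

**Theorem 1.** *There is a numerical constant $c>0$ such that every coherent measure $\rho\ne\mathbb E$ satisfies*

$$\mathfrak M_{n,d}(\rho)\ge c\sqrt{\frac{d\log d}n}\ \max\Big\{\frac{\kappa^2}{\log^2d},\ \varphi(1/d)\Big\}.$$

We start from a point mass and a symmetric two-point law, which $\rho$ separates. We then match their moments by adding a little mass to their *left*. Monotonicity prevents $\rho$ from reacting strongly to this mass.

### 4.2 Exact rates below the threshold

If $\rho$ is insensitive to rare groups, we can add mass on the right as well and obtain a stronger bound.

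**Theorem 2.** *Let $\rho\neq\mathbb E$ be a coherent measure with $\varphi(u)\log^2(1/u)\to0$ as $u\to0$. Then*

$$\mathfrak M_{n,d}(\rho)\asymp\sqrt{\frac d{n\log d}}.$$

See Appendices A.3 and B.2 for the proof. The hypothesis holds whenever $\rho$ is finite on $L^p$ for some $p<\infty$. Indeed, if $\omega$ is uniform on $[0,1]$, monotonicity gives $\varphi(u)\le u^{1/(2p)}\rho(\omega^{-1/(2p)})$. This covers $\mathsf W_\alpha$ and the higher-order conditional value-at-risk considered in [12].

For $\mathsf W_\alpha$ itself, Appendix D shows that the factor $1/\alpha$ in earlier bounds can be replaced by $\log(1/\alpha)$, and by nothing smaller.

**Proposition 1.** *With numerical constants and a numerical $d_0$, for all $1/d\le\alpha\le1/2$,*

$$\mathfrak M_{n,d}(\mathsf W_\alpha)\asymp\log(1/\alpha)\sqrt{\frac d{n\log d}}.$$

### 4.3 Coherent measures attaining the lower bound

One might expect the lower bound of Theorem 2 to hold for all $\rho\ne\mathbb E$. It does not.

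**Theorem 3.** *Fix $\beta\in(0,2]$, $\alpha\in(0,1)$, and $\varepsilon>0$. There is a coherent measure $\rho$ with $\mathsf W_\alpha\le\rho\le\mathsf W_\alpha+\varepsilon$ on all $[0,1]$-valued variables, and*

$$\varphi(u)\asymp\log^{-\beta}(e/u),\qquad\mathfrak M_{n,d}(\rho)\asymp\sqrt{\frac dn}\,(\log d)^{1/2-\beta}.$$

Taking $\beta=2$ shows that Theorem 1 is sharp, and that "tends to zero" in Theorem 2 cannot be weakened to "is bounded." Since $\rho\ge\mathsf W_\alpha$, these measures still bound the mean loss of every subpopulation of mass at least $\alpha$.

The measures, constructed in Appendix C, have the familiar form [1, 3]

$$\rho(U)=\inf_{\eta\in\mathbb R,\ s>0}\Big\{\eta+s\,\mathbb EF\Big(\frac{U-\eta}s\Big)\Big\}.\tag{4}$$

What matters is the choice of $F$. We take a convex increasing approximation to $x_+/\alpha$ that is an *entire function of order* $1/\beta$.

For intuition, the data reveal about $L$ moments of $\mu(Z)$ in each window of width $h$. Polynomials of degree $L$ approximate $F$ on intervals of length $L^\beta$, so we can resolve scales $s$ down to $h/L^\beta$. The construction stops at $\beta=2$ because a nonconstant entire function of order below $1/2$ cannot be bounded on a half-line. Theorem 2 shows that this obstruction applies to every coherent measure, whatever its form.

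## 5 Discussion

For unrestricted conditional risks, no estimator and no coherent measure other than the mean improves the rate $\sqrt{d/n}$ of [12] by more than $(\log d)^{3/2}$, and this factor is attained. The lower bounds carry over to any attribute that can be partitioned into $d$ equally likely cells, provided the model class contains the $[0,1]$-valued functions that are constant on cells.

Our upper bounds are narrower. They use equally likely groups, their constants are not optimized, and we make no claim about the cost of solving (3). For measures not covered by Theorem 2, we identify the best rate at each exponent $\beta$, but not the rate of every individual measure.

## Appendix A Proof of lower bounds

The constants $c,C>0$ may change from line to line. We write $\mathcal Fg(u)=\int e^{\mathrm iux}g(x)dx$, $\operatorname{sinc}x=\sin x/x$, and $\mathsf d_1$ for the Wasserstein-1 distance.

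### A.1 Reduction to moment matching

Let $D=\lceil4L\rceil$. For a law $P$, let $\widehat P$ be the empirical law of $d$ independent draws.

**Lemma 2.** *Let $d\ge4$, and let $P,Q$ be laws on $[-M,M]$ with equal moments up to order $D$. Suppose $\rho(\widehat P)\ge a+\Delta$ and $\rho(\widehat Q)\le a$, each with probability at least $0.9$. Then $\mathfrak M_{n,d}(\rho)\ge\Delta h/(8M)$.*

*Proof.* Draw $U_1,\dots,U_d$ i.i.d. from $P$ or from $Q$. Set $V_z=hU_z/(2M)$, and let the losses be Bernoulli with mean $\mu(z)=(1+V_z)/2$.

Given the $Z_i$, the groups are independent. Suppose group $z$ has $N_z$ observations. Its signs $e_i=2\ell_i-1$ have density $\mathbb E\prod_i(1+V_ze_i)$ with respect to the uniform law. Expand this product in the orthonormal monomials $\prod_{i\in S}e_i$. The two priors give equal coefficients when $|S|\le D$, and otherwise the coefficients differ by at most $2(h/2)^{|S|}$. By Cauchy–Schwarz, the squared total variation distance in this group is at most $\sum_{j>D}\binom{N_z}j(h^2/4)^j$.

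Since $\mathbb E\binom{N_z}j\le(n/d)^j/j!$, the total variation distance between the two laws of the data is at most

$$d\Big(\sum_{j>D}\frac{(L/4)^j}{j!}\Big)^{1/2}\le d\Big(\sum_{j>D}e^{-j}\Big)^{1/2}\le\frac1d.$$

By equivariance and homogeneity, the assumed gap becomes a gap of $\Delta h/(4M)$ in $\rho(\mu)$. An estimator with accuracy better than half this gap gives a test whose two error probabilities sum to at most $2(0.25+0.1)<1-1/d$. This is impossible. ∎

The functional $\underline\rho$ is 2-Lipschitz in $\mathsf d_1$. For $P$ on $[-M,M]$, integrating the standard deviation of the empirical distribution function gives $\mathbb E\,\mathsf d_1(\widehat P,P)\le M/\sqrt d$. Hence

$$\rho(\widehat P)\ge\underline\rho(P)-20M/\sqrt d\quad\text{with probability at least }0.9.\tag{5}$$

### A.2 Proof of Theorem 1

**Lemma 3.** *Let $\gamma=c_1\kappa^2$ for a small numerical $c_1>0$. For every integer $J\ge1$, there are laws $P_0$ on $[-J^2,1]$ and $Q_0$ on $[-J^2,0]$ with equal moments up to order $J$ and $\underline\rho(P_0)\ge\gamma$.*

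*Proof.* For $0<t\le1/10$, define

$$R(x)=\prod_{j=1}^J\Big(1+\frac x{j^2}\Big),\qquad\omega(x)=x(x^2-t^2)R(x),\qquad\nu=\sum_{x:\,\omega(x)=0}\frac{t^2}{\omega'(x)}\delta_x.$$

The measure $\nu$ is a multiple of a divided difference on $J+3$ nodes, so it annihilates polynomials of degree at most $J+1$. We have $\nu\{0\}=-1$ and $\nu\{\pm t\}=1/(2R(\pm t))=1/2+O(t)>0$, uniformly in $J$. At the other nodes,

$$j^2|R'(-j^2)|=\prod_{i\le J,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(J-j)!\,(J+j)!}{2\,(J!)^2}\ge\frac12,$$

so $|\nu\{-j^2\}|\le2t^2/(j^4-t^2)\le3t^2/j^4$.

The positive and negative parts of $\nu$ therefore have the same mass, $1+O(t^2)$. Normalize them to obtain $P_0$ and $Q_0$. The nodes $-j^2$ contribute $O(t^2)$ to the first absolute moment. Testing against 1-Lipschitz functions that vanish at $0$ gives $\mathsf d_1(P_0,\mathrm{Unif}\{\pm t\})\le Ct^2$. Thus $\underline\rho(P_0)\ge\kappa t-Ct^2$. Take $t$ to be a small numerical multiple of $\kappa$. ∎

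Apply Lemma 3 with $J=D$ and $M=D^2$. Monotonicity gives $\rho(\widehat Q_0)\le0$. For large $d$, (5) gives $\rho(\widehat P_0)\ge\gamma/2$ with probability at least $0.9$. Lemma 2 yields $\mathfrak M_{n,d}(\rho)\ge c\kappa^2h/L^2$.

For the other term, use Bernoulli losses and compare $\mu\equiv1/2$ with $\mu=1/2+(h/4)\mathbf 1_{\{z^\star\}}$, where $z^\star$ is uniform on $[d]$. The $\chi^2$-divergence of the mixture from the null is

$$\frac1d\Big[\Big(1+\frac{h^2}{4d}\Big)^n-1\Big]\le d^{-3/4}.$$

The values of $\rho(\mu)$ differ by $h\varphi(1/d)/4$. Hence $\mathfrak M_{n,d}(\rho)\ge h\varphi(1/d)/8$ for large $d$. ∎

### A.3 Proof of the lower bound in Theorem 2

We fix $J$ and modify $P_0,Q_0$ so that they match $D$ moments on an interval of length $O(D)$ instead of $D^2$.

**From few moments to many.** Let $K$ be real and integrable, with $\mathcal FK=1$ on $[-b,b]$. The function $r=K*(P_0-Q_0)$ has integral zero. With $w=\int r_+=\int r_-$, define

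$$P_1=\frac{P_0+r_-\,dx}{1+w},\qquad Q_1=\frac{Q_0+r_+\,dx}{1+w},\qquad M=\frac Db.\tag{6}$$

The characteristic functions of $P_1$ and $Q_1$ agree on $[-b,b]$. Let $P,Q$ be their images under $x\mapsto M\sin(x/M)$. A polynomial of degree at most $D$ in $\sin(x/M)$ has all its frequencies in $[-b,b]$. So $P$ and $Q$ are laws on $[-M,M]$ with equal moments up to order $D$.

**Choice of kernel.** Following Ingham [8], let $G(x)=\prod_{j\ge1}\operatorname{sinc}(j^{-4/3}x/8)$. This is the characteristic function of a law on $[-1/2,1/2]$. At least $\lfloor(|x|/(8e))^{3/4}\rfloor$ factors have modulus at most $1/e$, so

$$|G(x)|\le\exp(-c|x|^{3/4})\quad\text{for }|x|\ge22.\tag{7}$$

Take $P_0,Q_0$ from Lemma 3, and set

$$b=\frac1{20J},\qquad K(x)=\frac{\sin(2bx)}{\pi x}\,G\Big(\frac x{10J^2}\Big)^J.$$

Then $\mathcal FK$ is the convolution of $\mathbf 1_{[-2b,2b]}$ with a law on $[-b,b]$. It takes values in $[0,1]$, equals one on $[-b,b]$, and vanishes outside $[-3b,3b]$.

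For $|u|\le3b$, moment matching and Taylor's theorem give

$$|\mathcal F(P_0-Q_0)(u)|\le2(|u|J^2)^J/J!\le2(3e/20)^J\le2^{1-J}.$$

Fourier inversion gives $|r|\le2^{-J}$ everywhere. For $|x|\ge440J^2$, (7) gives $|r(x)|\le\exp(-cJ(|x|/J^2)^{3/4})$. Combining the two bounds, for a numerical $c_2>0$,

$$|r(x)|\le e^{-2S(x)},\qquad S(x):=c_2J(1+|x|/J^2)^{3/4}.$$

**Separation.** Define

$$\delta_J=\int(J^2+|x|)e^{-S(x)}dx,\qquad\tau_J=\sup_{0<u\le e^{-c_2J}}\varphi(u)\log^2(1/u).$$

Both tend to zero as $J\to\infty$, the second by hypothesis. Fix $J$ with $\delta_J\le\min\{0.1,\gamma/8\}$ and $2\tau_J/c_2^2\le\gamma/4$. Let $d$ be large enough that $M=20JD\ge J^2$.

We have $\mathsf d_1(P_1,P_0)\le\delta_J$. Also $\mathsf d_1(P,P_1)\le M^{-2}\int|x|^3dP_1$, which tends to zero as $d\to\infty$. For large $d$, (5) therefore gives $\rho(\widehat P)\ge\gamma/2$ with probability at least $0.9$.

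The map $x\mapsto M\sin(x/M)$ sends the support of $Q_0$ into $(-\infty,0]$ and never increases $|x|$. Hence $\int_{x>0}e^SdQ\le\int e^Sr_+\le0.1$. With probability at least $0.9$, we thus have $\int_{x>0}e^Sd\widehat Q\le1$, and so $\widehat Q((x,\infty))\le e^{-S(x)}$ for all $x\ge0$. On this event Lemma 1 gives

$$\rho(\widehat Q)\le\tau_J\int_0^\infty\frac{dx}{S(x)^2}=\frac{2\tau_J}{c_2^2}\le\frac\gamma4.$$

The integral does not depend on $J$, which is where the exponent $2$ in the threshold arises. Lemma 2 yields $\mathfrak M_{n,d}(\rho)\ge\gamma h/(640JD)\ge c(\rho)\,h/L$. ∎

## Appendix B Proof of upper bounds

### B.1 Guarantees for Algorithm 1

Call two bounded random variables $U,V$ *close* if

$$\mathbb EU=\mathbb EV,\qquad|U-V|\le12h,\qquad\int_0^T\frac{|\chi_U(u)-\chi_V(u)|}{u^2}du\le7hd^{-1/10}.\tag{8}$$

This relation is symmetric and is preserved by a common translation.

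**Lemma 4.** *With probability $1-O(d^{-1/40})$, there is a number $\Delta$ with $|\Delta|\le2hd^{-1/4}$ such that $\widetilde\mu(Z)-\Delta$ and $\mu(Z)$ are close as functions of $Z$.*

*Proof.* Since $\mathbb P(N>n)\le e^{-cn}$, we may analyze the algorithm run on $N$ observations. The groups are then independent, with $\mathrm{Poisson}(m)$ sizes. Note that $mh^2=L/2\ge1$ and $\log(nT)\le2d^{1/8}$. We first check that $\mu$ satisfies (3) with the stated probability.

For the first constraint, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\exp(\pm hm(\widehat\mu(z)-\mu(z)))\le e^{mh^2}$. So it fails with probability at most $2de^{-4mh^2}=2/d$. Since $\operatorname{Var}\widehat\mu(z)\le1/m\le h^2$, the second fails with probability at most $d^{-1/2}$.

For the third, the product defining $\widehat\chi(u)$ in group $z$ has mean $e^{\mathrm iu\mu(z)}$ and second absolute moment at most $e^{u^2/m}$. For $0\le u\le T$ we have $u^2/m\le L/2$, so

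$$\mathbb E|\widehat\chi(u)-\chi_{\mu(Z)}(u)|^2\le(e^{u^2/m}-1)/d\le u^2h^2d^{-1/2}.$$

The integral in (3) thus has mean at most $2hd^{-1/8}$. The constraint fails with probability at most $2d^{-1/40}$.

Now suppose $\mu$ satisfies (3), so that $\widetilde\mu$ does too. Let $\Delta$ be the difference of their means. The bound on $\Delta$ and the first two conditions in (8) follow. On $[1/n,T]$, the integral in (8) is at most $2hd^{-1/10}+|\Delta|\log(nT)\le6hd^{-1/10}$. On $[0,1/n]$, the integrand is at most one, because the means agree and the variances are at most $1/4$. Finally, $1/n\le h/d$. ∎

By translation equivariance and symmetry, it now suffices to bound $\rho(U)-\rho(V)$ from above for close pairs. The shift $\Delta$ is negligible relative to each claimed rate.

**Lemma 5.** *If $U,V$ are close and $g\in C^2(\mathbb R)$ is real with $g''\in L^1$, then*

$$|\mathbb Eg(U)-\mathbb Eg(V)|\le3hd^{-1/10}\|g''\|_1+T^{-1}\sup_{u\ge T}|\mathcal Fg''(u)|.$$

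*Proof.* Let $H(t)=\mathbb E(U-t)_+-\mathbb E(V-t)_+$. Since the means agree, $H$ has compact support and $\mathbb Eg(U)-\mathbb Eg(V)=\int g''H$. Also, $\mathcal FH(u)=-(\chi_U(u)-\chi_V(u))/u^2$ is integrable. Fourier inversion bounds the difference by $\pi^{-1}\int_0^\infty|\mathcal Fg''|\,|\chi_U-\chi_V|\,u^{-2}du$. Split this integral at $T$. ∎

### B.2 Proof of the upper bound in Theorem 2

Let $U,V$ be close. Let $\xi$ be an independent, symmetric, integrable variable with a continuous density and $\chi_\xi(u)=0$ for $|u|\ge1$. For $g(x)=\mathbb E(x+\xi/T-\eta)_+$, we have $\|g''\|_1=1$ and $\mathcal Fg''=0$ on $[T,\infty)$. Jensen's inequality, Lemma 5, and (1) give

$$\mathsf W_\alpha(U)\le\mathsf W_\alpha(U+\xi/T)\le\mathsf W_\alpha(V+\xi/T)+3hd^{-1/10}/\alpha.$$

We also have $\mathsf W_\alpha(U)\le\mathsf W_\alpha(V)+12h$ and $\mathsf W_\alpha(\xi)\ge0$. By subadditivity,

$$\mathsf W_\alpha(U)\le\mathsf W_\alpha(V)+\frac{2h}L\mathsf W_\alpha(\xi)+12h\min\Big\{1,\frac{d^{-1/10}}\alpha\Big\}.\tag{9}$$

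Substituting into (2) gives

$$\rho(U)-\rho(V)\le2h\rho(\xi)/L+12h\varphi(d^{-1/10}).$$

By hypothesis $\varphi(u)\le C\log^{-2}(e/u)$, so the last term is $O(h/L^2)$. Let $\xi$ have density proportional to $G^2$. Then (7) gives $\varphi(\mathbb P(\xi>x))=O(x^{-3/2})$, so $\rho(\xi)<\infty$ by Lemma 1. The error is $O(h/L)$. ∎

## Appendix C Proof of Theorem 3

Constants in this appendix may depend on $\alpha,\beta,\varepsilon$.

### C.1 Construction

**Lemma 6.** *There is an entire function $k$, nonnegative on $\mathbb R$, with*

$$|k(x+\mathrm iy)|\le\frac{C\exp\big(C(x_++|y|)^{1/\beta}\big)}{(1+|x|)^4}\quad(x,y\in\mathbb R),\qquad k(x)\ge ce^{cx^{1/\beta}}\quad(x\ge0),\tag{10}$$

*such that $F(x)=\varepsilon/2+\int(x-t)_+k(t)\,dt$ satisfies*

$$F(x)\ge x_+/\alpha+\varepsilon/4\quad(x\in\mathbb R),\qquad F(x)\le x_+/\alpha+\varepsilon\quad(x\le1).\tag{11}$$

*Proof.* Write $w=x+\mathrm iy$. We first find a real entire $\psi$ such that $\psi^4$ satisfies (10). For $\beta=2$, take $\psi(w)=(\cosh\sqrt w-1)/w$ and use $|\operatorname{Re}\sqrt w|^2\le x_++|y|$.

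For $\beta<2$, take the Mittag-Leffler function $\psi(w)=\sum_{j\ge0}w^j/\Gamma(\beta j+1)$. Fix $\theta$ with $\pi\beta/2<\theta<\min\{\pi,\pi\beta\}$. The classical expansion [14, Section 1.2] states that, uniformly as $|w|\to\infty$,

$$\psi(w)=\beta^{-1}\exp(w^{1/\beta})\,\mathbf 1\{|\arg w|\le\theta\}+O(1/|w|).$$

In that sector $|w|\le C(x_++|y|)$, so $\psi^4$ again satisfies (10).

Next we approximate a point mass at zero. For an integer $N\ge1$, put $v=\sqrt{4-w}$ and

$$B_N(w)=c_N\big[\operatorname{sinc}^4(N(v-2))+\operatorname{sinc}^4(N(v+2))\big]^2,$$

where $c_N$ makes $\int_{-\infty}^4B_N=1/\alpha$. The bracket is even in $v$ with real Taylor coefficients. So $B_N$ is entire in $w$ and nonnegative on $\mathbb R$. For fixed $N$ it satisfies the upper bound in (10), because $|\operatorname{sinc}z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$, $|\operatorname{Im}v|^2\le x_++|y|$, and $\beta\le2$.

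The substitution $x=4-v^2$ shows that $c_N=O(N)$ and

$$\int_{-\infty}^4|x|B_N(x)\,dx\le CN\int_0^\infty\frac{|v-2|(v+2)v}{(1+N|v-2|)^8}dv=O(1/N).$$

Fix $N$ so that this is at most $\varepsilon/4$. Then $\int_{-\infty}^4(x-t)_+B_N(t)dt$ is within $\varepsilon/4$ of $x_+/\alpha$ for every real $x$. Take $k=B_N+\delta\psi^4$, where $\delta>0$ satisfies $\delta\int(1-t)_+\psi(t)^4dt\le\varepsilon/4$. ∎

Define $\rho$ on bounded variables by (4). Since $F$ is increasing and $(x,s)\mapsto sF(x/s)$ is jointly convex, $\rho$ is monotone and convex. It is law-invariant, and changing variables in $(\eta,s)$ gives equivariance and homogeneity.

By (11), $\rho\ge\mathsf W_\alpha$, so $\rho$ is finite and is a coherent measure. For $U\in[0,1]$, taking $s=1$ and $\eta$ the $(1-\alpha)$-quantile gives $\rho(U)\le\mathsf W_\alpha(U)+\varepsilon$.

### C.2 Sensitivity and the lower bound

Integrating (10) gives

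$$F(x)\le Ce^{Cx^{1/\beta}}\quad(x\ge0),\qquad\min\{F'(x),F(x)/x\}\ge ce^{cx^{1/\beta}}\quad(x\ge1).\tag{12}$$

Taking $\eta=0$ and $s=C\log^{-\beta}(e/u)$ with $C$ large, we obtain $\varphi(u)\le s(F(0)+uF(1/s))=O(\log^{-\beta}(e/u))$.

For the converse, monotonicity lets us assume $u\le(1-\alpha)/2$. Then $(1-u)/\alpha\ge(1+\alpha)/(2\alpha)>1$. By (11), for some $c_3\in(0,1]$, the objective in (4) at an indicator of mass $u$ is at least

$$c_3(|\eta|+s)+suF((1-\eta)/s).$$

Suppose the objective is at most $c_3/2$. Then $|\eta|,s\le1/2$, and $x=1/(2s)\ge1$ satisfies $F(x)/x\le1/u$. By (12), $s\ge c\log^{-\beta}(e/u)$. So in all cases the objective is at least $c\log^{-\beta}(e/u)$.

Thus $\varphi(u)\asymp\log^{-\beta}(e/u)$, and Theorem 1 gives $\mathfrak M_{n,d}(\rho)\ge ch/L^\beta$.

### C.3 The upper bound

Let $U,V$ be close. We show that $\rho(U)\le\rho(V)+Ch/L^\beta$. The few largest values will be handled by $|U-V|\le12h$, and the rest by Lemma 5. Set $R=(aL)^\beta$ and $s_0=h/R$, where $a>0$ is a small constant chosen below.

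**Restricting the scale.** Convexity gives $(s+s_0)F(x/(s+s_0))\le sF(x/s)+s_0F(0)$. So there is an $s\ge s_0$ at which the objective (4) for $V$, minimized over $\eta$, is at most $\rho(V)+2s_0F(0)$. Since $F'$ increases continuously from $0$ to $\infty$, a minimizing $\eta$ exists and satisfies $\mathbb EF'((V-\eta)/s)=1$.

Translate $U$ and $V$ so that $\eta=0$. Put $f(x)=sF(x/s)$ and $q=sR$. By Markov's inequality and (12),

$$\mathbb Ef(V)\le\rho(V)+2s_0F(0),\qquad\mathbb P(V>q)\le1/F'(R)\le Cd^{-ca}.\tag{13}$$

**A smooth truncation.** We use a standard cutoff [7, Chapter 1]. Let $J=\lfloor L/18\rfloor$, let $\Sigma$ be a sum of $J$ independent uniform variables on $[0,h/J]$, and put $\zeta(x)=\mathbb P(q+12h+\Sigma>x)$. Then $\zeta=1$ on $(-\infty,q+12h]$ and $\zeta=0$ on $[q+13h,\infty)$. Its weak derivatives satisfy $\|\zeta^{(j)}\|_\infty\le(2J/h)^j$ for $j\le J$. Define

$$g(x)=s\varepsilon/2+\int(x-t)_+f''(t)\zeta(t)\,dt.$$

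Both $g$ and $f-g$ are nondecreasing, and $f-g$ vanishes on $(-\infty,q+12h]$.

Since $f''(x)=k(x/s)/s$ and $h/s\le R$, (10) gives

$$A:=\sup_{w\in\mathbb C,\,|w|\le h}\int_{-\infty}^{q+13h}|f''(x+w)|\,dx\le C\exp\big(C(16R)^{1/\beta}\big)\le Cd^{Ca},$$

with $C$ independent of $a$. Fix $a$ so that $A\le d^{1/40}$ for large $d$. In particular, $\|g''\|_1\le d^{1/40}$.

Cauchy's formula on circles of radius $h$ gives $\int_{-\infty}^{q+13h}|f^{(2+j)}|\le j!\,h^{-j}A\le(J/h)^jA$ for $j\le J$. Leibniz's rule then gives $\|(g'')^{(J)}\|_1\le A(3J/h)^J$. Integrating by parts $J$ times, for $u\ge T$,

$$|\mathcal Fg''(u)|\le A\Big(\frac{3J}{hT}\Big)^J\le A\,3^{-J}\le3d^{1/40-1/18}.$$

Lemma 5 now yields

$$|\mathbb Eg(U)-\mathbb Eg(V)|\le Chd^{-1/40}.\tag{14}$$

**The largest values.** Let $U'=U-12h\mathbf 1\{V>q\}$. If $V>q$, then $U'\le V$. If $V\le q$, then $U'\le q+12h$. In both cases $(f-g)(U')\le(f-g)(V)$. Since also $g(U')\le g(U)$,

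$$\rho(U')\le\mathbb Ef(U')\le\mathbb Ef(V)+\mathbb Eg(U)-\mathbb Eg(V).$$

By subadditivity, $\rho(U)\le\rho(U')+12h\,\varphi(\mathbb P(V>q))$. By (13) and Appendix C.2, $\varphi(\mathbb P(V>q))\le CL^{-\beta}$. Combining these with (13) and (14),

$$\rho(U)\le\rho(V)+2s_0F(0)+Chd^{-1/40}+ChL^{-\beta}\le\rho(V)+Ch/L^\beta.$$

Lemma 4 completes the proof. ∎

## Appendix D Proof of Proposition 1

All constants in this appendix are numerical.

**Upper bound.** Let $J=\lceil\log(1/\alpha)\rceil+1$, and let $\xi_0$ have density proportional to $\operatorname{sinc}^{2J}$. Then $\xi=2J\xi_0$ may be used in (9). Since $|x|^J\operatorname{sinc}^{2J}x\le\operatorname{sinc}^2x$ and $\int\operatorname{sinc}^{2J}\ge c/\sqrt J$, we have $\|\xi_0\|_{L^J}\le C$. Hölder's inequality gives $\mathsf W_\alpha(\xi)\le\alpha^{-1/J}\|\xi\|_{L^J}\le CJ$.

The last term in (9) is also $O(h\log(1/\alpha)/L)$, as one sees by treating $\alpha\le d^{-1/20}$ and $\alpha>d^{-1/20}$ separately. Lemma 4 gives the upper bound.

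**Lower bound.** Let $\alpha_0$ be a small constant. For $\alpha\in[\alpha_0,1/2]$ we have $\kappa=1$ and $\varphi(u)\le u/\alpha_0$, so Appendix A.3 applies with uniform constants.

For $1/d\le\alpha<\alpha_0$, put $J=\lfloor\log(1/\alpha)/4\rfloor\ge2$. Lagrange interpolation gives weights $w_j$ with $p(J)=\sum_{j=0}^Jw_jp(-j)$ for all polynomials $p$ of degree at most $J$. They satisfy

$$\sum_j|w_j|\le\frac{(2J)^J}{J!}\sum_j\binom Jj\le(4e)^J.$$

Let $P_0,Q_0$ be the normalized positive and negative parts of $\delta_J-\sum_jw_j\delta_{-j}$. They have equal moments up to order $J$. Moreover, $Q_0$ is supported on $[-J,0]$, and $P_0\{J\}\ge(4e)^{-J}\ge\alpha^{3/5}$.

Fix a real Schwartz function $K_1$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Integrating by parts three times in the inversion formula gives $\int(1+|x|)|K_1^{(J)}|\le C^J$. Use $K(x)=bK_1(bx)$ in (6), with $b\le1$. Taylor's theorem and moment matching give

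$$\int(1+|x|)|r(x)|\,dx\le\frac{2J^J}{J!}(1+J)\int(1+|x|)|K^{(J)}(x)|\,dx\le C^Jb^{J-1}.$$

For a small numerical $b$, this is at most $e^{-4(J+1)}/100\le\alpha/100$.

Let $P,Q$ be the resulting laws on $[-M,M]$, and note that $M=D/b\ge J$. The law $P$ has an atom at $M\sin(J/M)\ge J/2$ of mass at least $\alpha^{3/5}/2\ge50\alpha$. Since $\alpha d\ge1$, Chebyshev's inequality shows that $\widehat P$ gives this atom mass at least $\alpha$ with probability at least $0.9$. On that event, $\mathsf W_\alpha(\widehat P)\ge J/2$.

On the other hand, $\int x_+dQ\le\alpha/100$. So $\mathsf W_\alpha(\widehat Q)\le\alpha^{-1}\int x_+d\widehat Q\le0.1$ with probability at least $0.9$. Lemma 2 gives $\mathfrak M_{n,d}(\mathsf W_\alpha)\ge cJh/L$, as claimed. ∎
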